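# Storage capacity of communicating perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $K$ perceptrons with $N/K$ couplings receives its own $\alpha N$ Gaussian input patterns. We ask how many bits the perceptrons must exchange during training to give the product of their outputs a mean of at least $c\in(0,1]$. Their computing power is unlimited. If first $N\to\infty$ and then $K\to\infty$, the capacity is to leading order $\ln\ln K/I(c)$, where $I$ is the rate function of a fair coin. The same value holds for $O(N)$ bits and for $o(N^2)$ bits, whereas $O(N^2)$ bits give a capacity of order $\ln K$. In particular, the error-free capacity of the tree parity machine drops from $\log_2K$ to $\log_2\ln K$ unless the communication is of the order of the size of the training set.

## 1 Introduction

A multi-layer network stores more patterns than its hidden units could store separately because the units share the work. Malzahn, Engel and Kanter [1] isolated this division of labour by removing the output unit and prescribing the correlations $c_1,\dots,c_K$ among $K$ separate perceptrons. Their capacity tells us when suitable couplings exist. But the perceptrons have independent inputs, so none of them knows which part of the work the others can do. How much do they have to tell each other? This question does not seem to have been raised. Three aspects of it guide the present work.

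*The price of a correlation:* The lowest correlation $c_1$ needs no communication, since each perceptron can optimize its own contribution. We study the highest correlation $c_K$. The value $c_K=1$ defines the parity machine, whose replica capacity $\log_2K$ [2] saturates the counting bound [3]. We show that all budgets from $O(N)$ to $o(N^2)$ bits give the same, much smaller, leading-order capacity, and we determine it exactly.

*Obstacles that apply to every learning rule:* Quadratic communication bounds are known for linear problems in which the examples are split among the parties [4, 5]. There are also communication bounds for finding planted signals [6]. Our problem has many solutions and no planted one. Hardness in that situation is usually derived from overlap gaps and concerns algorithms that depend stably on the data [7]. We assume neither stability nor a bound on running time or on the number of rounds. The proof uses a Gaussian version of the density-restoring partition of Göös, Pitassi and Watson [8]. From [7] it borrows the idea of stopping a slowly varying quantity at an intermediate value.

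*The origin of the double logarithm:* Heuristically, each perceptron has an entropy $\ln K$ per coupling, one unit for each scale between $1$ and $1/K$. On coarse scales the product of the outputs is unpredictable, so this entropy cannot be spent on it. It can be spent privately, on clearing a gap of width about $\ln K/K$ around zero in the local fields. The $\ln\ln K$ scales between $\ln K/K$ and $1/K$ then become available for cooperation. We exploit them by an incremental method of the kind developed in [9, 10].

Section 2 states the result and section 3 provides the tools. Sections 4 and 5 prove the upper and the lower bound. Section 6 treats very small and very large budgets, and section 7 draws conclusions. Three lemmas are proved in the appendices.

## 2 The storage problem for communicating perceptrons

Put $n=N/K$ and $P=\lfloor\alpha N\rfloor$. Perceptron $k$ has couplings $J_k\in\mathbb R^n$ and a $P\times n$ input matrix $X_k$ with rows $\xi_k^\nu$. All entries are independent standard Gaussians. As in [1], the desired outputs are gauged to $+1$, so that

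$$\tau_k^\nu=\operatorname{sgn}(\xi_k^\nu\cdot J_k),\qquad c_K=\frac1P\sum_\nu\tau_1^\nu\cdots\tau_K^\nu .\tag{1}$$

In a *protocol* the perceptrons write bits on a public board, whose content determines who writes next. Each bit is an arbitrary measurable function of the board, of the writer's own matrix, and of shared or private random numbers. At the end each perceptron chooses $J_k$ from the same information. The protocol *succeeds* if no field $\xi_k^\nu\cdot J_k$ vanishes and $c_K\ge c$.

We write

$$\ell=\ln\ln K,\qquad I(c)=\tfrac{1+c}2\ln(1+c)+\tfrac{1-c}2\ln(1-c).\tag{2}$$

"W.h.p." means with probability tending to one as $N\to\infty$ at fixed $K$. The symbols $O(N)$, $o(N)$, etc. also refer to fixed $K$. Terms $o_K(1)$ vanish as $K\to\infty$. Constants $C$ may change from line to line and do not depend on $K$ or $N$.

**Theorem.** *Let $0<c\le1$ and $0<\epsilon<1$, and let $K\ge K_0(c,\epsilon)$.*

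*(a) If $\alpha\ge(1+\epsilon)\ell/I(c)$, every protocol with at most $N^2/(K^2\ln K)$ bits fails w.h.p.*

*(b) If $\alpha\le(1-\epsilon)\ell/I(c)$, some protocol with $O(N)$ bits succeeds w.h.p.*

Let $\alpha_c$ be the supremum of the loads at which a given budget allows success w.h.p. The theorem gives row II of table 1. Rows I and III are derived in section 6 for comparison.

| | bits | $\alpha_c$ for fixed $c$ | $\alpha_c$ for $c=1$ |
|---|---|---|---|
| I | $o(N)$ | of order $1/K$ | $2/K$ |
| II | $O(N)$, or $o(N^2)$ | $(1+o_K(1))\ln\ln K/I(c)$ | $(1+o_K(1))\log_2\ln K$ |
| III | $O(N^2)$, or unlimited | of order $\ln K$ | $(1+o_K(1))\log_2K$ |

*Table 1: Capacity for prescribed highest correlation and large $K$.*

A protocol can be used at a smaller load by adding artificial patterns and shuffling. This changes $c_K$ by $o(1)$ w.h.p. and preserves $c_K=1$. Since $I$ is continuous, we may assume equality in the conditions on $\alpha$. For the same reason it suffices in (b) to reach $c-o_K(1)$ when $c<1$.

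## 3 Formalism

We first consider one perceptron and omit its index. W.h.p. $\|X\|\le2\sqrt P$ and $|\xi^\nu|^2\le2n$ for all $\nu$. We use these bounds freely.

*Small fields.* The number of fields of size about $\eta$ or less is measured by

$$S_\eta(w)=\sum_\nu e^{-|\xi^\nu\cdot w|/\eta}.$$

Call the integer powers of 2 dyadic. For dyadic $\eta\in[K^{-4},1/4]$ let $\Gamma_\eta$ be the set of points of $\eta n^{-1/2}\mathbb Z^n$ with norm in $[1/4,3]$. The union $\Gamma$ of these sets has at most $K^{Cn}$ points.

Let $1/2\le|w|\le2$ and round the coordinates of $w$ independently and without bias to this lattice. The error $e$ satisfies $|e|\le\eta$, $\mathsf E|\xi^\nu\cdot e|\le\eta$ and, by Hoeffding's lemma, $\mathsf E\exp(\pm\xi^\nu\cdot e/\eta)\le2$. By Jensen's and Markov's inequalities there are therefore $w',w''\in\Gamma_\eta$ within distance $\eta$ of $w$ such that

$$S_\eta(w)\le3S_\eta(w'),\qquad w''\text{ and }w\text{ differ in at most }2S_\eta(w)\text{ outputs.}\tag{3}$$

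If $V$ is a subspace of dimension at most $n/\ln K$ and $\eta\le d\le2$, then

$$\#\{w\in\Gamma_\eta:\operatorname{dist}(w,V)\le2d\}\le(Cd/\eta)^n .\tag{4}$$

Indeed, these points lie in $(C/d)^{\dim V}\le e^{Cn}$ balls of radius $3d$, and the points in each ball are counted by volume.

**Lemma 1.** *W.h.p., for all $w\ne0$ and $\eta>0$,*

$$S_\eta(w)\le CP\eta/|w|+Cn\ln K,\qquad S_\eta(w)\le Cn\ \text{ if }\eta\le2K^{-2}|w|.\tag{5}$$

*Proof.* A variable $Y\in[0,1]$ satisfies $\mathsf Ee^{\kappa Y}\le1+e^\kappa\mathsf EY$ for $\kappa>0$. Hence $\mathsf Ee^{\kappa S_\eta(w')}\le\exp(Ce^\kappa P\eta)$ for fixed $w'\in\Gamma_\eta$. A union bound and (3) give $\kappa S_\eta(w)\le Ce^\kappa P\eta+Cn\ln K$ for all unit vectors $w$ and all dyadic $\eta$ in the above range. Take $\kappa=1$ and $\kappa=\frac12\ln K$. The other cases follow by scaling, monotonicity in $\eta$, and $S_\eta\le P$. ∎

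*Removal of small errors.* For desired outputs $\tau\in\{\pm1\}^P$ define the cost

$$\mathcal E(\tau,w)=\sum_\nu(1-\tau^\nu\xi^\nu\cdot w)_+^2 .\tag{6}$$

**Lemma 2.** *At any fixed load $\alpha>1/K$ the following holds w.h.p. Whenever $\mathcal E(\tau,w)<n/(C\ln(eP/n))$ for some $w$, there is a $J$ with $\tau^\nu\xi^\nu\cdot J>0$ for all $\nu$.*

*Proof.* By the Kashin–Garnaev–Gluskin theorem [11], w.h.p. every $y\in\ker X^T$ satisfies $\|y\|_2^2\le Cn^{-1}\ln(eP/n)\|y\|_1^2$. If $J$ does not exist, Gordan's alternative gives a nonzero $y\ge0$ with $\sum_\nu y_\nu\tau^\nu\xi^\nu=0$. Then

$$\|y\|_1=\sum_\nu y_\nu(1-\tau^\nu\xi^\nu\cdot w)\le\|y\|_2\,\mathcal E^{1/2},$$

which is a contradiction. ∎

*What the board reveals.* Let $V$ range over the finitely many subspaces spanned by subsets of $\Gamma$. Let $\mathcal F_V$ be the $\sigma$-field generated by the restriction of $X$ to $V$. Appendix A proves the following.

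**Lemma 3.** *Every Borel set $A$ of matrices has a partition $A=\bigcup_VA_V$ with the following property. Outside a subset of $A$ of probability at most $3e^{-n^2/\ln K}$, the relation $X\in A_V$ implies $\dim V\le n/\ln K$ and*

$$\Pr(A_V\mid\mathcal F_{V+\mathbb Rw})\le e^{n+2}\Pr(A_V\mid\mathcal F_V)\quad\text{for all }w\in\Gamma .\tag{7}$$

Fix one such partition for every $A$, using only $V=0$ when $A$ is the whole space. Consider a deterministic protocol with $B\le n^2/\ln K+O(N)$ bits. The inputs leading to a given board after $t$ bits form a product $A_1\times\dots\times A_K$. Partitioning each factor divides this product into *cells* and assigns a subspace $V_k^t$ to each perceptron. Initially all $V_k^0=0$, and **each bit changes only the subspace of the perceptron that writes it**.

Let $\mathcal G$ be the event that no exceptional set of lemma 3 is ever met. Its complement has probability at most $3K2^{B+1}e^{-n^2/\ln K}\to0$.

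Let $Q$ be a cell with subspaces $V_k$, and let $\mathcal F$ be generated by the restrictions of the $X_k$ to the $V_k$. Let $\mathcal F'$ contain in addition the fields $X_kw_k$ of fixed vectors $w_k\in\Gamma$ for $m$ of the perceptrons. Then for $F\in\mathcal F'$

$$\Pr(Q\cap\mathcal G\cap F)\le e^{m(n+2)}\,\mathsf E\big[1_Q\Pr(F\mid\mathcal F)\big].\tag{8}$$

To see this, note that by independence and (7) the set $Q\cap\mathcal G$ lies in the $\mathcal F'$-measurable event $\{\Pr(Q\mid\mathcal F')\le e^{m(n+2)}\Pr(Q\mid\mathcal F)\}$. The left side is therefore at most $e^{m(n+2)}\mathsf E[1_F\Pr(Q\mid\mathcal F)]$, which equals the right side.

At each time the cells partition the input space. By (8), a union bound computed with Gaussian conditional probabilities thus loses only the factor $e^{m(n+2)}$, even if the list of events depends on the cell.

## 4 Subquadratic communication

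We prove part (a). All estimates are uniform in the protocol, so we may fix its random numbers.

Let $d_0$ be the dyadic number in $[K^{-2},2K^{-2})$. At the end, let each perceptron normalize $J_k$, round it to a point $w_k\in\Gamma_{d_0}$ as in the second part of (3), and write $w_k$ on the board. This takes $O(N)$ more bits. By (5) it changes $c_K$ by at most $C/\ell$.

*Step 1: the necessary resolution.* For dyadic $d\in[d_0,2]$ put

$$L(d)=\ell^2(Kd+\ln K),$$

and let $\eta(d)$ be the dyadic number in $(d/2L(d),\,d/L(d)]$. Note that $K^{-4}\le\eta(d)\le1/K$.

We claim that w.h.p. the following holds for all $t$, $k$ and $1/2\le|w|\le2$. If $d$ is the smallest dyadic number that is at least $\max\{d_0,\operatorname{dist}(w,V_k^t)\}$, then for the matrix $X_k$

$$S_{\eta(d)}(w)\le Cn\,\frac{\ln L(d)}{\ln\ell}.\tag{9}$$

For $d=d_0$ this follows from (5). For $d>d_0$ it suffices by (3) to treat the points $w'\in\Gamma_\eta$, $\eta=\eta(d)$, whose distance $d'$ from $V_k^t$ lies in $[d/4,2d]$.

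Fix a cell, and let $p$ be the projection of $w'$ on $V_k^t$. Given $\mathcal F$, the fields of $w'$ are independent Gaussians with means $\xi^\nu\cdot p$ and variance $d'^2$. Since the standard Gaussian density is at most $Ce^{-|x|}$ and $\eta\le d'/2$,

$$\mathsf E[S_\eta(w')\mid\mathcal F]\le C(\eta/d')\,S_{d'}(p).$$

On the event of lemma 1 we have $S_{d'}(p)\le CPd+Cn\ln K$. (If $|p|<1/8$, then $d'\ge1/8$ and this is trivial.) The conditional mean is then at most $Cn/\ell$. This bound on the mean is an $\mathcal F$-measurable condition, so we may include it in the event to which (8) is applied.

Under this condition $\mathsf E[\ell^{S_\eta(w')}\mid\mathcal F]\le e^{Cn}$. Hence $S_\eta(w')>2n\ln L/\ln\ell$ has conditional probability at most $e^{Cn}L^{-2n}$. By (4) there are at most $(CL)^n$ points $w'$. Equation (8) with $m=1$ gives a total probability at most $e^{-n}$ for each $t,k,d$. This proves (9).

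*Step 2: far from the subspaces the product is unpredictable.* Take any subspaces $V_k$ and any vectors $w_k'$ of norm at most 3. Let $p_k$ be their projections and $d_k'$ their distances from the $V_k$. Let $b^\nu$ be the Gaussian conditional mean of $\prod_k\operatorname{sgn}(\xi_k^\nu\cdot w_k')$ given $\mathcal F$. We claim that w.h.p., for all these choices at once,

$$\sum_kd_k'\ge\ln K-1\quad\Longrightarrow\quad\sum_\nu|b^\nu|\le CN .\tag{10}$$

Put $\mathcal K=\{k:d_k'\ge1/K\}$ and $v_k=p_k/d_k'$ for $k\in\mathcal K$. Then

$$|b^\nu|\le Y^\nu:=\prod_{k\in\mathcal K}\big|\operatorname{erf}(\xi_k^\nu\cdot v_k/\sqrt2)\big|,$$

where $|v_k|\le3K$ and $\sum_{\mathcal K}(1+|v_k|^2)^{-1/2}\ge(\ln K-2)/3$. For fixed $v_k$ with these two properties,

$$\mathsf EY^\nu=\prod_{\mathcal K}\tfrac2\pi\arctan|v_k|\le\exp\Big(-\tfrac2\pi\sum_{\mathcal K}(1+|v_k|^2)^{-1/2}\Big)\le K^{-1/5}.$$

Hence $\mathsf EK^{Y^\nu/5}\le2$ and $\Pr(\sum_\nu Y^\nu\ge C'N)\le2^PK^{-C'N/5}$.

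The admissible choices of $\mathcal K$ and $(v_k)$ have a net of $K^{CN}$ admissible elements with accuracy $K^{-2}$ in each $v_k$. Passing to the net changes $\sum_\nu Y^\nu$ by at most $K^{-2}\sqrt P\sum_k\|X_k\|\le N$. A large $C'$ gives (10).

*Step 3: a first moment in each cell.* Call $(w_1',\dots,w_K')$ a *candidate* for a cell if $\sum_kd_k'\ge\ln K-1$ and there are dyadic $d_k\in[d_0,2]$ with

$$\sum_kd_k\le3\ln K,\qquad w_k'\in\Gamma_{\eta(d_k)},\qquad d_k'\le2d_k .$$

At the final time the cell determines the announced tuple $(w_k)$. We count it as a candidate too if its distances sum to at least $\ln K-1$.

By concavity of the logarithm,

$$\frac1K\sum_k\ln L(d_k)\le\ln(4\ell^2\ln K)=(1+o_K(1))\,\ell .\tag{11}$$

By (4), a cell that meets $\mathcal G$ therefore has at most $e^{(1+o_K(1))N\ell}$ candidates.

Fix $0<c'<c$ with $(1+\epsilon)I(c')>I(c)$. Given $\mathcal F$ the patterns are independent, and a sign with mean $b$ has moment generating function at most $e^{|b|}\cosh(\cdot)$. The event that a given candidate has $\sum_\nu|b^\nu|\le CN$ and correlation at least $c'$ thus has conditional probability at most $e^{CN-PI(c')}$.

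Apply (8) with $m=K$, sum over the $O(N^2)$ times, and use (10). It follows that w.h.p. no candidate of the current cell ever has correlation $c'$ or more.

*Step 4: success produces a candidate.* Suppose that the protocol succeeds. For the announced tuple consider

$$D_t=\sum_k\operatorname{dist}(w_k,V_k^t).$$

If the final value is at least $\ln K$, the announced tuple contradicts step 3. Otherwise, since $D_0\ge K/2$ and each bit changes $D_t$ by at most 2, there is a time with $\ln K\le D_t\le\ln K+2$.

At this time choose $d_k$ for $w_k$ as in step 1. Then $\sum_kd_k\le3\ln K$. Round $w_k$ to $\Gamma_{\eta(d_k)}$ by (3). Each vector moves by at most $\eta(d_k)\le\min\{d_k,1/K\}$, so the result is a candidate. By (9) and (11), at most $CN\ell/\ln\ell$ outputs change in total. The candidate thus has correlation at least $c-C/\ln\ell>c'$, which again contradicts step 3. This proves (a). ∎

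## 5 Linear communication

We prove part (b). Split $X_k=(X_k',X_k'')$ into blocks of $n_1=\lfloor n/\ell\rfloor$ and $n_2=n-n_1$ columns, and put

$$G=\frac{\ln K}{K\ell^4},\qquad g=\ell G .$$

The first block will open the gap and the second will steer the fields. The two tools are proved in appendices B and C.

**Lemma 4.** *W.h.p. $\min_{|m|=1}\sum_\nu(2g-|(X_k'm)_\nu|)_+^2=o(N)$.*

The next lemma is a distributed variant of the incremental stage of Montanari and Zhou [9]. Let each pattern carry side information $y^\nu=(y_1^\nu,\dots,y_K^\nu)$, of which perceptron $k$ knows $y_k^\nu$. The $y^\nu$ are independent copies of a random vector $y$, and are independent of the second blocks. Let $z^1,\dots,z^T$ be independent standard Gaussian vectors in $\mathbb R^K$, independent of $y$.

**Lemma 5.** *Let the $\mathbb R^K$-valued controls $u^t=u^t(y,z^1,\dots,z^{t-1})$ satisfy*

$$\mathsf E\,u_k^su_k^t=0\quad(s\ne t),\qquad\mathsf E(u_k^t)^2<\lim n_2/P .$$

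*For each $\zeta>0$, a protocol with $O(N)$ bits provides perceptron $k$ with unit vectors $v_k^t$ such that w.h.p.*

$$\frac1P\sum_\nu\big((X_k''v_k^t)_\nu-z_k^{t,\nu}-u_k^{t,\nu}\big)^2\le\zeta .$$

*Here the $z^{t,\nu}$ are independent standard Gaussian vectors, independent of all data present before the second blocks are used, and $u^{t,\nu}=u^t(y^\nu,z^{1,\nu},\dots,z^{t-1,\nu})$.*

*Step 1: assigning patterns to scales.* Let $\beta<1$ be close to 1, depending on $K$, and put

$$a_t=\sqrt{1-\beta^2}\,\beta^{t-1},\qquad j_*=\Big\lfloor\frac{\ell-7\ln\ell}{\ln(1/\beta)}\Big\rfloor .$$

Using shared randomness, give each pattern a uniform type $j\in\{0,\dots,j_*-1\}$ and the scale $\sigma=\beta^j$. Mark each perceptron independently as *active* for this pattern with probability

$$\rho=\frac{\sqrt{2\pi}\,\ell^2}{\sigma KG}\in\Big[\frac1{\ln K},1\Big],$$

and as *blocked* otherwise. Redraw the marks if none is active. This raises the probability of any event for one pattern by at most a factor $1+o_K(1)$, which we absorb in the estimates.

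Perceptron $k$ chooses $m_k$ to minimize the sum in lemma 4 over its blocked patterns only. Put $h_k^\nu=(X_k'm_k)_\nu/G$. W.h.p. all but $o(N)$ blocked fields satisfy $|h_k^\nu|\ge\ell$.

The minimizer can be chosen to depend only on the blocked rows, and only up to their signs. Given the marks, the active fields are then independent $\mathcal N(0,G^{-2})$ variables. The signs of the blocked fields are independent fair coins (toss a coin if a field vanishes). We take as $y^\nu$ the type, the marks, the active fields and the blocked signs.

The perceptrons will form the vectors $w_k=(m_k/G,\ \sum_{t\le T}a_tv_k^t)$. By lemma 5 their fields are close to

$$h_k+\sum_{t\le T}a_t(z_k^t+u_k^t).\tag{12}$$

Here and below we omit the pattern index. We regard $a_tz^t$ as the increment of a $K$-dimensional Brownian motion $W$ over $[1-\beta^{2t-2},1-\beta^{2t}]$.

*Step 2: all scales look alike.* A pattern of type $j$ receives no control in the first $j$ rounds. After round $j$, put $x_k=(h_k+W_k(1-\sigma^2))/\sigma$. The *window* consists of the active units with $|x_k|\le\ell$. Let $x\in[-\ell,\ell]^r$ list their positions.

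Before redrawing, the units fall into the window independently, with a density between $(1-1/K)\ell^2/K$ and $\ell^2/K$. Let $\Pi$ be the Poisson law of intensity $\ell^2$ on $[-\ell,\ell]$. Using $\binom Kr\le K^re^{-r(r-1)/2K}/r!$, we find that the law of $x$ has density at most

$$\exp\Big(\frac{2\ell^3(r+1)-r(r-1)/2}K\Big)\le e^{C\ell^6/K}\tag{13}$$

relative to $\Pi$, for every type.

Let $\omega$ be the product of $\operatorname{sgn}h_k$ over the blocked units and of $\operatorname{sgn}x_k$ over the active units outside the window. Given $x$ with $r<K$, it is a fair coin.

For a standard Gaussian $Z\in\mathbb R^r$ put $\chi=\prod_i\operatorname{sgn}(x_i+Z_i)$ and $b(x)=\mathsf E_Z\chi$. Call the window *good* if $r<K$ and $|b(x)|\le1/\ell$. With $H$ the Gaussian tail function,

$$\mathsf E_\Pi|b|=\exp\Big(-2\ell^2\int_{-\ell}^\ell H(|x|)\,dx\Big)\le e^{-\ell^2}.$$

Active units outside the window will not be controlled. The expected number of them whose sign at time 1 differs from $\operatorname{sgn}x_k$ is at most $C\ell^2\int_\ell^\infty H$. Call a bad window or such a sign change an *accident*. By these estimates and Markov's inequality, an accident has probability at most $e^{-\ell^2/3}$.

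*Step 3: the control.* For a good window we want the remaining displacement $Z$, measured in units of $\sigma$, to have the density

$$R(Z)=\frac{1+c\,\omega\chi}{1+c\,\omega b(x)}\le3\tag{14}$$

relative to the Gaussian law. The relative entropy of this law is $I(c)+o_K(1)$. Under it $\omega\chi$ has mean $c+o_K(1)$, and $\omega\chi=1$ surely if $c=1$.

We use Föllmer's representation [12]. For a Brownian motion $\tilde W$ on $[0,1]$ there is an adapted drift $f$ such that $\tilde W(1)+\int_0^1f$ has the law (14) and $\frac12\mathsf E\int_0^1|f|^2$ equals its relative entropy. At time $\theta$ and position $z$ the drift is $\nabla_z\ln\mathsf ER(z+\sqrt{1-\theta}\,Z)$. It is smooth for $\theta<1$, so the solution is a functional of $\tilde W$. It also respects permutations of the units.

For $\tilde W$ we take the motion of the window units after time $1-\sigma^2$, rescaled to unit time. Its increments are $a_iz^{j+i}$. We set $f=0$ outside the window and for bad windows, and define the *ideal fields*

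$$\lambda_k^*=h_k+W_k(1)+\sigma\int_0^1f_k .$$

Now let $x$ have law $\Pi$ and let $\omega$ be a fair coin. Project $f$ in $L^2$ onto the drifts that are constant on each of the first $T'$ time intervals, vanish afterwards, and depend only on $x$, $\omega$ and earlier increments. The integral of the projection has the form

$$\Delta=\sum_{i\le T'}a_if^i,\qquad\sum_i\mathsf E|f^i|^2\le2I(c)+o_K(1),$$

where $f^i$ depends on $x$, $\omega$ and the first $i-1$ increments. Step processes that depend continuously on finitely many past values are dense among adapted processes. Hence $\Delta$ is arbitrarily close to $\int_0^1f$ in $L^2$ if the mesh $1-\beta^2$ is small and $T'$ is large.

Let $\mathsf d_1$ denote conditional expectation given $(x,\omega)$. For $i>1$ let $\mathsf d_i$ denote the martingale difference caused by revealing increment $i-1$. Put

$$U^i=\frac{\mathsf d_i\Delta}{a_i}=\sum_{m\ge i}\beta^{m-i}\,\mathsf d_if^m .$$

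Then $\Delta=\sum_ia_iU^i$. The Cauchy–Schwarz inequality and the orthogonality of martingale differences give

$$\sum_i\mathsf E|U^i|^2\le\frac1{1-\beta^2}\sum_{i,m}\mathsf E|\mathsf d_if^m|^2\le\frac{2I(c)+o_K(1)}{1-\beta^2}.\tag{15}$$

This is a discrete counterpart of a martingale formula for the entropy used in [13].

For a pattern of type $j$ we set $u^{j+i}=U^i$ on the window units, and set all other controls to zero. The controls are orthogonal, since for each type they are martingale differences. In any one round, different types use different indices $i$. Thus (13), (15) and the symmetry among the perceptrons give, for $\beta$ close to 1,

$$\mathsf E(u_k^t)^2\le\frac{2I(c)+o_K(1)}{Kj_*(1-\beta^2)}=\frac{I(c)+o_K(1)}{K\ell}<\frac{1-1/\ell}{\alpha K}=\lim\frac{n_2}P .\tag{16}$$

Lemma 5 applies. By (12) and (13), the mean square distance between the fields of $w_k$ and the ideal fields is w.h.p. as small as we please at fixed $K$. It suffices to choose $\beta$, $T'$, $T$ and $\zeta$ in this order.

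*Step 4: exact outputs.* Put $\tau_k^*=\operatorname{sgn}h_k$ for blocked units and $\tau_k^*=\operatorname{sgn}\lambda_k^*$ for active ones. Without an accident their product is $\omega\chi$, so this array has correlation at least $c-o_K(1)$ w.h.p. If $c=1$, we also repair each wrong pattern by reversing $\tau_k^*$ at the active unit with the smallest $|\lambda_k^*|$.

Let $\delta=e^{-4\ell}$. There are three contributions to $(K/P)\sum_\nu(1-\tau_k^{*\nu}\lambda_k^{*\nu}/\delta)_+^2$. Each is bounded w.h.p. by the law of large numbers. For the first and third we also use the symmetry among the perceptrons.

1. *Active fields smaller than $\delta$.* By (14), the law of the active ideal fields is at most three times that of independent $\mathcal N(0,G^{-2}+1)$ variables. The contribution is at most $CKG\delta\le Ce^{-3\ell}$.

2. *Blocked fields.* Condition on the $h_k^\nu$. For $|h|\ge\ell$ we have $\mathsf E(\delta-|h|+W_k(1))_+^2\le Ce^{-|h|-\ell^2/3}$. Lemma 1 gives $\sum_\nu e^{-|h_k^\nu|}\le CP\ln K/K$. The contribution is at most $C\delta^{-2}e^{\ell-\ell^2/3}$. The $o(N)$ fields with $|h|<\ell$ are negligible.

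3. *Repairs.* Let $Y$ be the smallest active $|\lambda_k^*|$. The comparison in item 1 gives $\Pr(Y>s)\le Ce^{-s}$ for $s\le1/G$, and $\mathsf EY^8\le CKG^{-8}$. Hence $\mathsf EY^4\le C$. A repair requires an accident, so by Cauchy–Schwarz the contribution is at most $C\delta^{-2}e^{-\ell^2/6}$.

These bounds do not depend on $\beta$. With sufficient accuracy in step 3 we obtain

$$\mathcal E(\tau_k^*,w_k/\delta)\le C\alpha n/(\ln K)^3,$$

which is far below the threshold of lemma 2.

The perceptrons do not need to know $\tau^*$. Each publishes $X_kw_k$ up to a Euclidean error $\zeta\sqrt P$, which takes $O(N)$ bits. Among the arrays $\tau$ with the required correlation, they select one that minimizes the largest of the $K$ costs computed from the published fields. Since $\tau^*$ competes and $\mathcal E^{1/2}$ is Lipschitz in the fields, the selected array meets the condition of lemma 2 if $\zeta$ is small. Each perceptron then realizes its row exactly. This proves (b). ∎

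## 6 Sublinear and quadratic communication

*Row I.* Fix the random numbers and one of the $2^B$ final boards. With this board, the product of the outputs of perceptrons $2,\dots,K$ is a sign vector independent of $X_1$. Perceptron 1 has at most $(eP/n)^n$ output vectors [14]. By the sign symmetry of its rows and Chernoff's bound, the success probability is at most

$$2^B(eP/n)^ne^{-PI(c)}.$$

For $B=o(N)$ this tends to zero when $\alpha>C/K$.

For $c=1$ the factor multiplying $2^B$ can be replaced by Cover's probability $2^{1-P}\sum_{i<n}\binom{P-1}i$, which is exponentially small for $\alpha>2/K$. For $\alpha<2/K$ each perceptron can w.h.p. give the output $+1$ on every pattern without help.

*Row III.* The counting argument of [3] bounds the probability that a solution exists by $(eP/n)^Ne^{-PI(c)}$. This gives $\alpha_c\le(1+o_K(1))\ln K/I(c)$.

For the converse let $\alpha=(1-\epsilon)\log_2K$. In agreement with [2], appendix B shows that there is a $\delta>0$ with the following property. W.h.p. there are unit vectors $J_k$ and an array $\tau$ with $c_K=1$ such that $\mathcal E(\tau_k,J_k/\delta)=o(N)$ for all $k$.

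Each perceptron publishes $X_k$ up to an error $\zeta\sqrt P$ in operator norm. By a volume estimate this takes $Pn\log_2(C/\zeta)=O(N^2)$ bits. They minimize the largest cost over unit vectors and arrays with $c_K=1$, using the published matrices. For small $\zeta$, lemma 2 again gives an exact solution.

## 7 Conclusions

For large $K$, the highest correlation among $K$ perceptrons with Gaussian inputs has a wide range of loads in which it can be realized but only at a quadratic cost in communication. A bounded number of bits per pattern already gives the capacity $\ln\ln K/I(c)$, and no subquadratic budget improves its leading order.

Part (a) also restricts centralized learning above this load. An algorithm that reads $X_1,\dots,X_K$ in turn, with $p$ passes and $M$ bits of memory, is a protocol with $pKM$ bits. It therefore needs $pM\ge N^2/(K^3\ln K)$. An algorithm that sees the data only through products $X_kv$ and $X_k^Tu$, with $O(\ln N)$ bits per component, needs at least of order $N/\ln N$ such products.

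The results are asymptotic and say nothing about the cases $K=2,3$ studied in [1]. Our protocol uses exhaustive search, so we make no claim about polynomial time. Binary inputs and the simultaneous prescription of several correlations remain open.

## Appendix A

We prove lemma 3. Let $\phi(x)=-x\ln x$, and assign to a partition of $A$ the nonnegative cost

$$\Psi=\sum_V\Psi_V(A_V),\qquad\Psi_V(E)=n\dim V\,\Pr(E)+\mathsf E\,\phi\big(\Pr(E\mid\mathcal F_V)\big).$$

Since $\phi$ is subadditive, so is each $\Psi_V$ on disjoint sets. Choose a partition whose cost is within $\zeta$ of the infimum.

First let $E$ be the union of the pieces with $\dim V>n/\ln K$. Moving $E$ into $A_0$ lowers the cost by at least $\Pr(E)\,(n^2/\ln K+\ln\Pr(E))$. Hence $\Pr(E)\le\max\{\zeta,e^{1-n^2/\ln K}\}$.

Next fix $V$ and $w\in\Gamma\setminus V$. Put $U=V+\mathbb Rw$ and

$$x=\Pr(A_V\mid\mathcal F_V),\qquad y=\Pr(A_V\mid\mathcal F_U),\qquad E=A_V\cap\{y>e^{n+2}x\}.$$

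Move $E$ from $A_V$ to $A_U$. On $E$ we have $\Pr(E\mid\mathcal F_U)=y$, so the term of $U$ grows by at most

$$n(\dim V+1)\Pr(E)-\mathsf E[1_E\ln x]-(n+2)\Pr(E).$$

By concavity, $\phi(x-z)-\phi(x)\le z(1+\ln x)$. With $z=\Pr(E\mid\mathcal F_V)$, this shows that the term of $V$ changes by at most

$$-n\dim V\,\Pr(E)+\mathsf E[1_E\ln x]+\Pr(E).$$

The two bounds add up to $-\Pr(E)$, so $\Pr(E)\le\zeta$. There are finitely many pairs $(V,w)$, and a sufficiently small $\zeta$ proves the lemma. ∎

## Appendix B

We prove lemma 4 and the existence statement of section 6. Both combine a second moment with concentration, a device due to Frieze [15]. A second moment for a gap constraint with binary couplings appears in [16].

Consider one or several unit vectors in $\mathbb R^d$, each with its own Gaussian matrix, and a closed constraint on the fields of each pattern. For two configurations with overlaps $q_k$, let $\varrho$ be the probability that both satisfy one constraint, divided by the square of the probability for one configuration. Suppose that for some $\epsilon'>0$

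$$P\ln\varrho\le(1-\epsilon')\,\frac d2\sum_k\ln\frac1{1-q_k^2}.\tag{17}$$

An overlap of uniform unit vectors has density at most $C\sqrt d\,(1-q^2)^{(d-3)/2}$. So the second moment of the volume of solutions exceeds its squared mean by a bounded factor, and solutions exist with probability bounded away from zero.

The minimal Euclidean distance of the array of fields from the constraint set is a 1-Lipschitz function of the inputs. By Gaussian concentration it is at most $N^{1/4}$ w.h.p. It remains to check (17) in the two cases.

*The gap.* Here $d=n_1$ and the constraint is $|\lambda|\ge2g$, which has probability $p\ge1-2g$. By the Hermite expansion, $\varrho-1$ is a power series in $q^2$ with nonnegative coefficients and no constant term.

At $1-q^2=g$, both fields lie in the gap with probability at most $Cg^{3/2}$. Hence $\varrho-1\le Cg^{3/2}q^2$ whenever $1-q^2\ge g$. For $1-q^2<g$ we use $\ln\varrho\le-\ln p\le3g$. Since $Pg/n_1\le C\ln K/\ell$ and $\ln(1/g)\ge\frac12\ln K$, both cases satisfy (17) with $\epsilon'=1/2$. This proves lemma 4. ∎

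*Parity with a margin.* Here $d=n$ and $\alpha=(1-\epsilon)\log_2K$. We require $\prod_k\lambda_k>0$ and all $|\lambda_k|\ge\delta$, where $\delta$ is small depending on $K$.

Let $e(\lambda)=1_{|\lambda|\ge\delta}$, $o=e\cdot\operatorname{sgn}$ and $p=\mathsf Ee$. The indicator of the constraint is $\frac12(\prod_ke(\lambda_k)+\prod_ko(\lambda_k))$. Therefore

$$\varrho=p^{-2K}\Big(\prod_k\mathsf E_{q_k}ee'+\prod_k\mathsf E_{q_k}oo'\Big).$$

The Hermite expansion gives $p^2\le\mathsf E_qee'\le p^2+q^2p(1-p)$ and $|\mathsf E_qoo'|\le|q|$. As $\delta\to0$, $|\mathsf E_qoo'|$ tends uniformly to $\frac2\pi\arcsin|q|\le\exp(-\frac2\pi\sqrt{1-q^2})$.

Let $\gamma$ be the geometric mean of the numbers $\sqrt{1-q_k^2}$. The inequality of arithmetic and geometric means gives

$$\ln\varrho\le o_\delta(1)\ln\frac1\gamma+\ln\Big(1+p^{-2K}\min\big\{(1-\gamma^2)^{K/2},\,e^{-2K\gamma/\pi}+o_\delta(1)\big\}\Big).$$

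We need $\alpha\ln\varrho\le(1-\epsilon/2)\ln(1/\gamma)$. The last logarithm above is at most

- $C(3/4)^{K/2}\ln(1/\gamma)$ for $\gamma\ge1/2$;
- $1/K$ for $(\ln K)^2/K\le\gamma<1/2$;
- $\ln2+o_\delta(1)$ for $\gamma<(\ln K)^2/K$.

Each bound suffices for large $K$ and small $\delta$. ∎

## Appendix C

We prove lemma 5 by Gaussian conditioning, as in [17]. Approximate each $u_k^t$ in $L^2$ by a function $\tilde u_k^t$ of finitely many bits of each argument, keeping null functions null. In each round the perceptrons publish these bits, at a cost of $O(N)$. Every perceptron can then compute its vector $\tilde u^t\in\mathbb R^P$. We omit the index $k$.

Let $\hat u^t$ be the component of $\tilde u^t$ orthogonal to $\tilde u^1,\dots,\tilde u^{t-1}$, and let $\Pi_t$ project onto the span of $\hat u^1,\dots,\hat u^t$. The perceptron inspects $X''$ only through the products $X''^T\hat u^s$ and $X''v^s$. Given everything inspected so far, the part of $X''$ orthogonal to these directions on both sides is a fresh Gaussian matrix. These parts are independent for different perceptrons.

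In round $t$ the perceptron computes $X''^T\hat u^t$. It then picks a unit vector $v^t$ orthogonal to all $v^s$ and $X''^T\hat u^s$ with $s<t$, such that, if possible,

$$\hat u^t\cdot X''v^t=|\hat u^t|^2 .\tag{18}$$

With a new private standard Gaussian vector $\hat z^t$ it puts

$$z^t=(1-\Pi_t)X''v^t+\Pi_t\hat z^t .$$

This vector is exactly standard Gaussian and independent of the past, whether or not (18) could be met.

The law of large numbers therefore applies to the Gram matrix of the controls. The original controls are orthogonal. So for good enough approximations, w.h.p. $|\hat u^t-u^t|^2\le\zeta P/4$ and $|\hat u^t|^2/n_2$ stays below a constant smaller than 1.

The component of $X''^T\hat u^t$ in the space allowed for $v^t$ has length $(1+o(1))\sqrt{n_2}\,|\hat u^t|$. Hence (18) can be met w.h.p. In that case

$$X''v^t=z^t+\hat u^t-\Pi_t\hat z^t .$$

Since $\mathsf E|\Pi_t\hat z^t|^2\le T$, the lemma follows. ∎

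## References

1. D. Malzahn, A. Engel and I. Kanter, *Storage capacity of correlated perceptrons*, arXiv:cond-mat/9610160.
2. E. Barkai, D. Hansel and I. Kanter, Phys. Rev. Lett. **65**, 2312 (1990).
3. G. J. Mitchison and R. M. Durbin, Biol. Cybern. **60**, 345 (1989).
4. Y. Dagan, G. Kur and O. Shamir, *Space lower bounds for linear prediction in the streaming model*, arXiv:1902.03498.
5. S. S. Vempala, R. Wang and D. P. Woodruff, *The communication complexity of optimization*, arXiv:1906.05832.
6. C. Rashtchian, D. P. Woodruff, P. Ye and H. Zhu, arXiv:2107.01335; R. Dudeja and D. Hsu, arXiv:2204.07526.
7. D. Gamarnik, Proc. Natl. Acad. Sci. USA **118**, e2108492118 (2021); B. Huang and M. Sellke, arXiv:2110.07847.
8. M. Göös, T. Pitassi and T. Watson, *Query-to-communication lifting for BPP*, Proc. FOCS 2017.
9. A. Montanari and K. Zhou, *Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?*, arXiv:2406.02970. This paper also reports independent related work of B. Huang, M. Sellke and N. Sun.
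10. E. Subag, Commun. Pure Appl. Math. **74**, 1021 (2021); A. Montanari, Proc. FOCS 2019; A. El Alaoui and M. Sellke, J. Stat. Phys. **189**, 27 (2022).
11. B. S. Kashin, Izv. Akad. Nauk SSSR Ser. Mat. **41**, 334 (1977); A. Garnaev and E. Gluskin, Dokl. Akad. Nauk SSSR **277**, 1048 (1984). For the Gaussian form see S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing* (Birkhäuser, 2013), chapters 9 and 10.
12. H. Föllmer, Lect. Notes Control Inf. Sci. **69**, 156 (1985); J. Lehec, Ann. Inst. H. Poincaré Probab. Statist. **49**, 885 (2013).
13. R. Eldan and D. Mikulincer, Probab. Theory Relat. Fields **177**, 891 (2020).
14. T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965).
15. A. M. Frieze, Discrete Math. **81**, 171 (1990).
16. B. Aubin, W. Perkins and L. Zdeborová, *Storage capacity in symmetric binary perceptrons*, arXiv:1901.00314.
17. E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).
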